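# The Design of Observational Longitudinal Studies Confounded by the True Baseline: Minimax Rates and the Need for Unequal Replication

Claude

*Autonomous unpublished manuscript*

## Summary

We study how to divide a budget $B$ between participants and repeated measures when estimating a constant effect of a binary exposure on the rate of change. Each participant follows a straight line, observed with independent normal errors. The probability of exposure and the mean slope are unknown functions of the unobserved true baseline level and of $d-1$ observed covariates. These two functions have Hölder smoothness $a\le b$, in either order, with $a+b>d/2$. Under overlap and boundedness conditions, the minimax mean squared error over all estimators and all designs fixed in advance is of order $B^{-\nu}$, where

$$\nu=\min\left\{1,\ \frac{a+b}{1+b},\ \frac{4(a+b)}{2(a+b)+d+4}\right\},$$

apart from logarithmic factors in one boundary case. No design that measures all participants equally often attains this exponent. We also find the exact exponent when only $J$ different numbers of repeated measures may be used. The parametric rate $1/B$ is attainable if and only if $a>1$ and $a+b\ge 2+d/2$. In that case $\log\log B/\log a+O(1)$ different numbers of repeated measures are necessary and sufficient.

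## 1 Introduction

The choice between more participants, $N$, and more repeated measures, $r$, has a long history (Cochran 1977; Bloch 1986; Snijders and Bosker 1993). Basagaña and Spiegelman (2022) took it up for observational studies, in which the exposure groups differ at baseline. They optimized $(N,r)$ under a cost constraint for several covariance structures. Under random intercepts and slopes, their optimal $r$ is shared by all participants and does not depend on the budget, and the variance falls in inverse proportion to the budget.

Those calculations concern the crude difference in mean slopes. When the groups differ in their true baseline levels, and level is related to slope, that difference is confounded. Adjusting for the measured baseline does not repair this, because the measurement has error (Lord 1967; Blomqvist 1977; Glymour et al. 2005). Repeated measures then have a second task, which is to measure the confounder. We ask how a study should be designed for this task when no parametric form is assumed for the confounding.

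The answer is not a pair $(N,r)$. A fixed $r$ gives at best logarithmic precision, and a common $r$ that grows with the budget always loses a power of the budget. The optimal rate requires *tiers*: many participants measured a few times, and successively fewer participants measured more often. With enough smoothness, tiers remove the confounding at only a constant multiple of the cost of a study in which the confounder is observed exactly. Our lower bounds apply to every estimator, so the need for tiers is a property of the problem.

Several lines of work are close to this one.

- With exactly observed confounders, Robins et al. (2009) identified $a+b=d/2$ as the threshold for root-$N$ estimation of the expected conditional covariance. Newey and Robins (2018) introduced the double cross-fitting that we use.
- Logarithmic rates under normal measurement error go back to work such as Fan and Truong (1993). Butucea (2007) treated quadratic functionals, and Delaigle and Meister (2008) treated given, unequal error variances. Liang, Härdle and Carroll (1999) studied partially linear models with error in the linear part.
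- Deaner, Hsiang and Zeleneev (2025) obtain root-$N$ inference under latent confounding, in a more general factor model, when all units have sufficiently long histories.
- Budgets have been divided between sample size and depth of measurement for function estimation (Horiguchi, Ma and Szabó 2023), policy learning (Opocher 2026) and the distribution of subject means (arXiv:2612.50815). Main study/reliability study designs (Spiegelman and Gray 1991) have two tiers.
- Our telescoping sum is the multilevel Monte Carlo idea (Heinrich 2001; Giles 2008). Our averaging over replicates is a higher-order form of the antithetic coupling used in nested simulation (Giles and Haji-Ali 2019). There the integrand is known, whereas here it must be learned from the same budget.

To our knowledge, neither the minimax rate over designs nor the role of the number of tiers has been determined before.

Section 2 gives the model. Section 3 bounds the precision of a given design, and Section 4 solves the allocation problem. Section 5 illustrates the results and Section 6 discusses their limits. Proofs are in the Appendix.

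## 2 Notation and Preliminary Results

Participant $i$ has true baseline level $U_i$, true slope $S_i$, exposure $k_i\in\{0,1\}$ and covariates $Z_i\in\mathbb R^{d-1}$, such as age at entry. These vectors are independent and identically distributed. We observe $k_i$, $Z_i$ and

$$Y_{ij}=U_i+S_it_{ij}+\epsilon_{ij},\qquad j=0,\dots,r_i. \tag{2.1}$$

The errors are independent $N(0,\sigma^2)$ and independent of everything else, and $\sigma$ is unknown. Either the frequency of measurement is fixed, $t_{ij}=js$, or the follow-up period is fixed, $t_{ij}=j\tau/r_i$. The results are the same in the two cases.

Write $X=(U,Z)\in\mathbb R^d$. We assume

$$P(k=1\mid X)=e(X),\qquad E(S\mid X,k)=g(X)+\gamma k, \tag{2.2}$$

and the parameter of interest is $\gamma$. Let $Q=[-2,2]^d$, and let $M$ be a known constant, sufficiently large in terms of $d$. The class $\mathcal P$ consists of the laws satisfying (2.1), (2.2) and the following conditions.

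1. $X$ has a density that is at most $M$ everywhere and at least $1/M$ on $Q$. Also, $1/M\le e\le1-1/M$ on $Q$.
2. $\|g\|_{C^\alpha(Q)}\le M$ and $\|e\|_{C^\beta(Q)}\le M$.
3. $|\gamma|\le M$, $0<\sigma\le M$ and $E(S^2\mid X,k)\le M(1+|X|^2)$.

The $C^\alpha$ norm bounds the derivatives of order up to $\lceil\alpha\rceil-1$, together with the Hölder constant of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. The density of $X$ need not be smooth. Normal random intercepts and slopes with a logistic exposure model belong to $\mathcal P$ for large $M$. Throughout,

$$a=\min(\alpha,\beta)>0,\qquad b=\max(\alpha,\beta),\qquad p=a+b>d/2.$$

A *design* $\mathcal D$ is a list $(r_1,\dots,r_N)$ chosen before the data are seen. A *tier* is the set of participants with a given value of $r_i$. We use the cost model of Basagaña and Spiegelman, in which the first measurement costs $\kappa\ge1$ times as much as each later one:

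$$\sum_{i=1}^N(\kappa+r_i)\le B. \tag{2.3}$$

Put $\mathcal R(\mathcal D)=\inf_{\hat\gamma}\sup_{\mathcal P}E(\hat\gamma-\gamma)^2$. Let $\mathcal R(B)$ be its infimum over designs satisfying (2.3), and let $\mathcal R_J(B)$ be the infimum over those with at most $J$ tiers. Positive constants $c,C$ depend only on $\alpha,\beta,d,M,\kappa$ and $s$ or $\tau$, unless stated otherwise. The budget $B$ is large.

We will use the following reduction. For a participant with $r\ge4$, put $\varrho=\lfloor(r-1)/3\rfloor$ and $D=(Y_r-Y_0)/t_r$. For $j=1,\dots,\varrho$, apply the weights $(1+j/\varrho,\,-j/\varrho,\,0)$ to $(Y_j,Y_{j+\varrho},Y_{j+2\varrho})$. These weights reproduce the intercept of any line, and their squared norm is at most 5. Adding a multiple of $(1,-2,1)$ makes the squared norm exactly 5. We obtain *replicates* $W_1,\dots,W_\varrho$ with

$$W_j-U\ \text{ i.i.d. } N(0,5\sigma^2),\ \text{ independent of }(X,k,D), \tag{2.4}$$

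and $E(D\mid X,k)=g(X)+\gamma k$.

## 3 Precision when the Numbers of Repeated Measures are Fixed

### 3.1 Lower bounds

For $q\ge1$ define

$$N(q)=\sum_i\exp\{-q/(r_i+2)\}.$$

This is the effective number of participants for detecting variation in $U$ on the scale $q^{-1/2}$. A quantity of this kind also governs the rates in Delaigle and Meister (2008). Put $\nu^*=4p/(2p+d+4)$.

**Proposition 1.** *For every design satisfying (2.3) and every $q\ge1$,*

$$\mathcal R(\mathcal D)\ge c\min\{q^{-p},\ q^{-a}/N(q)\}. \tag{3.1}$$

*If $b-a\le d/2$, then also*

$$\mathcal R(\mathcal D)\ge cB^{-\nu^*}. \tag{3.2}$$

For example, if every $r_i$ equals $r$, then $q=(r+2)\log B$ gives $\mathcal R(\mathcal D)\ge c\{(r+2)\log B\}^{-p}$.

### 3.2 An estimator for designs with tiers

Let $m=\lceil b\rceil$. Fix an infinitely differentiable $w:\mathbb R^d\to[0,1]$ with $w(0)>0$ and support inside $(-1,1)^d$. Let $w_x$ be its Taylor polynomial of degree $m$ at $x$.

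Take integers $1=q_0\le q_1\le\dots\le q_J$. Tier $j$ has $3n_j$ participants, each with $r\ge3(3m+1)q_j+1$. It is split into two training samples and one evaluation sample, each of size $n_j$.

**Polynomials of the latent level.** At resolution $q$, put $h=q^{-1/2}$ and divide a participant's first $(3m+1)q$ replicates into $3m+1$ blocks of size $q$. Let $\bar W_0$ be the mean of the first block, and let $\hat x$ be the point of $h\mathbb Z^d$ nearest to $(\bar W_0,Z)$. Divide the other block means into three groups of $m$.

For a polynomial $P$ of degree at most $m$, let $P^{[i]}$ be the unique symmetric function of the means in group $i$ that is affine in each of them and equals $P(u,Z)$ when they all equal $u$. Given $(X,k,D,\hat x)$, the three groups are independent and $P^{[i]}$ has mean $P(X)$.

**Local fits.** Call $x\in h\mathbb Z^d$ *active* if $x\in[-1,1]^d$. Let $\phi_x$ be the vector of monomials in $(\cdot-x)/h$ of degree at most $m$. To fit a response $H$ at an active $x$, take the first $\ell=\lfloor c_0nh^d\rfloor$ participants with $\hat x=x$ in a training sample of size $n$. Starting from $\theta_0=0$, apply the recursion of Robbins and Monro (1951),

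$$\theta_t=\theta_{t-1}+\frac{K_0}{t+t_0}\,\phi_x^{[1]}\big(H-\phi_x^{[2]\top}\theta_{t-1}\big), \tag{3.3}$$

using the $t$th of these participants at step $t$. The fit is the polynomial $\theta_\ell^\top\phi_x$. The constants $c_0,K_0,t_0$ are chosen in Appendix A.2. In tier $j$, at resolution $q_j$, let $\hat e_x$ be the fit of $k$ from the first training sample and $\hat F_x$ the fit of $H$ from the second.

**Scores.** For an evaluation participant in tier $j$ or $j+1$, use these fits and resolution $q_j$ to define

$$\xi_j(H)=w_{\hat x}^{[1]}\,\big(k-\hat e_{\hat x}^{[2]}\big)\big(H-\hat F_{\hat x}^{[3]}\big),$$

with $\xi_j=0$ if $\hat x$ is not active. Let $\bar\xi_j$ be its average over all orderings of the participant's replicates, and put $\bar\xi_0=0$. Writing $\mathbb P_j$ for the mean over the evaluation sample of tier $j$, set

$$\hat\Psi(H)=\sum_{j=1}^J\mathbb P_j\{\bar\xi_j(H)-\bar\xi_{j-1}(H)\},\qquad \hat\gamma=\frac{\hat\Psi(D)}{\hat\Psi(k)}. \tag{3.4}$$

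We truncate $\hat\gamma$ to $[-M,M]$. We set it to zero if the denominator vanishes or if some fit has fewer than $\ell$ participants available.

**Proposition 2.** *Suppose that the design satisfies (2.3) and that $n_jq_j^{-d/2}\ge B^\varepsilon$ for all $j$, where $\varepsilon>0$ is fixed. Then, with $C$ depending also on $\varepsilon$,*

$$\sup_{\mathcal P}E(\hat\gamma-\gamma)^2\le C\left\{q_J^{-p}+\sum_{j=1}^J\left(\frac1{n_jq_{j-1}^{a}}+\frac{q_j^{d/2}}{n_j^2}\right)\right\}. \tag{3.5}$$

The top tier alone determines the bias. Each tier estimates only a correction to the tier below it, and because that correction has small variance, few participants are needed.

## 4 Optimal Allocation

The results of this section hold for the class $\mathcal P$, with $p>d/2$, and for designs fixed in advance.

### 4.1 Unrestricted designs

**Theorem 1.** *Let $\nu=\min\{1,\ p/(1+b),\ \nu^*\}$. Then*

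$$cB^{-\nu}\le\mathcal R(B)\le CB^{-\nu},$$

*except when $a=1$ and $p\ge2+d/2$, in which case*

$$cB^{-1}\log B\le\mathcal R(B)\le CB^{-1}\log^2B.$$

*In particular, $\mathcal R(B)=O(1/B)$ if and only if $a>1$ and $p\ge2+d/2$.*

One design, chosen without knowledge of $\alpha$ and $\beta$, is always nearly optimal.

**Corollary 1.** *Divide the budget equally among tiers with $r=2,4,\dots,2^{\lfloor\log_2B\rfloor}$. For every $(\alpha,\beta)$ with $p>d/2$, this design has $\mathcal R(\mathcal D)\le CB^{-\nu}\log^2B$. The estimator used depends on $\alpha$ and $\beta$.*

### 4.2 A fixed number of tiers

Let $A_J=1+a+\dots+a^{J-1}$ and

$$\nu_J=\min\left\{\frac{pA_J}{1+pA_J},\ \nu^*\right\}.$$

**Theorem 2.** *For each fixed $J$, with constants depending also on $J$,*

$$c(B\log B)^{-\nu_J}\le\mathcal R_J(B)\le CB^{-\nu_J}.$$

The condition $p>d/2$ gives $\nu_1=p/(1+p)<\nu_2\le\nu$. Thus the best pair $(N,r)$ is always beaten, by a power of the budget, by a design with two tiers. The exponents $\nu_J$ converge to $\nu$. They reach it at a finite $J$ exactly when $\nu^*<\min\{1,p/(1+b)\}$.

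### 4.3 The parametric rate and power

**Theorem 3.** *Suppose $a>1$ and $p\ge2+d/2$. There is a design with at most $\log\log B/\log a+C$ tiers and $\mathcal R(\mathcal D)\le C/B$. Conversely, a design with $\mathcal R(\mathcal D)\le C'/B$ has at least $\log\log B/\log a-C''$ tiers, where $C''$ depends on $C'$ but not on $B$.*

Away from the boundary, the usual Wald test is available.

**Corollary 2.** *Suppose $a>1$ and $p>2+d/2$. The design in Theorem 3 can be chosen so that, under each fixed law in $\mathcal P$ with $|\gamma|<M$,*

$$\sqrt B(\hat\gamma-\gamma)\to N(0,v)\quad\text{in distribution},$$

*where $0<v<\infty$ and $v$ can be estimated consistently.*

Adding $\delta k$ to every slope shifts the untruncated estimator by exactly $\delta$. The power against effects of order $B^{-1/2}$ is therefore given, to first order, by the familiar normal formula with noncentrality $\sqrt B\,|\gamma|/\sqrt v$.

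## 5 Illustrative Example

In the lung function data of Basagaña and Spiegelman, the intercept variance is 0.2982 and the intercept–slope covariance is $-0.0017$. The exposure groups differ at baseline by $-0.276$ liters. With a linear $g$, the baseline difference alone would separate the mean slopes by about $0.0016$ liters per year. The effect that their study is planned to detect is about $0.0035$ liters per year in size. Whether one should adjust for baseline in that study is a substantive question, but the quantity at stake is not small.

The table gives the exponent of the mean squared error for $d=1$.

| $(\alpha,\beta)$ | Common $r$ | Two tiers | Three tiers | Unrestricted |
|---|---|---|---|---|
| $(2,2)$ | $4/5$ | $12/13$ | $28/29$ | $1$ |
| $(1,1)$ | $2/3$ | $4/5$ | $6/7$ | $8/9$ |
| $(1/2,2)$ | $5/7$ | $15/19$ | $35/43$ | $5/6$ |

In the first row, a root mean squared error $\Delta$ costs about $\Delta^{-5/2}$ with a common $r$, up to a logarithm, and about $\Delta^{-2}$ with tiers. The two-tier exponent is attained by comparable spending on tiers with $r$ of order $B^{1/13}$ and $B^{3/13}$.

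## 6 Conclusions

When exposure depends on the true baseline in an unspecified smooth way, choosing $N$ and a common $r$ is too narrow a formulation of the design problem. Unequal replication improves the rate throughout the range $p>d/2$. Theorems 1 and 2 give the exact exponents, and Theorem 3 gives the number of tiers needed for the parametric rate.

The results concern rates. We have not optimized constants, and we do not claim that (3.4) performs well at a particular finite budget. Logarithmic gaps remain in Theorem 2 and in the boundary case of Theorem 1.

We have not treated serially correlated errors, dropout, the range $p\le d/2$, or designs that choose whom to remeasure from earlier observations. Finally, a causal reading of $\gamma$ requires that the baseline level precede the exposure and that $X$ contain all confounders.

## Appendix

## A.1 Proof of Proposition 1

We use Le Cam's bound (Tsybakov 2009, Chapter 2). Suppose two priors on $\mathcal P$ are concentrated on $\gamma=0$ and on $\gamma=\gamma_1$, and the resulting laws of the data have Kullback–Leibler divergence at most $1/2$. Then $\mathcal R(\mathcal D)\ge\gamma_1^2/16$. Revealing extra variables to the statistician can only lower the risk.

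### A.1.1 A family of laws

Take $\sigma=1$ and $S\in\{-1,1\}$, and put $K=2k-1$. For a bounded function $\chi$ and small $\delta_1,\delta_2\ge0$, let $\delta_3=\delta_1\delta_2/(1-\delta_1^2)$ and

$$P(K,S\mid X)=\tfrac14\big[1+(K\delta_1+S\delta_2)\chi+KS\,\delta_3(\chi^2-1)\big]. \tag{A.1}$$

With $\delta_2'=\delta_2/(1-\delta_1^2)$, this factors as

$$\tfrac14(1+K\delta_1\chi)\{1+S(\delta_2'\chi-\delta_3K)\}.$$

Hence (2.2) holds with

$$e=(1+\delta_1\chi)/2,\qquad g=\delta_2'\chi+\delta_3,\qquad \gamma=-2\delta_3.$$

Suppose that $h\le1$ and that the derivatives of $\chi$ of each order $i$ are $O(h^{-i})$. Then the conditions on $e$, $g$ and $\gamma$ hold whenever $\delta_1\le ch^\beta$ and $\delta_2\le ch^\alpha$.

Write $\delta_a$ for the amplitude belonging to the rougher of $e$ and $g$, and $\delta_b$ for the other. Both hypotheses will have $\delta_a=ch^a$. The null has $\delta_b=0$, so that $\gamma=0$. The alternative has $0<\delta_b\le ch^b$, so that $|\gamma|\ge2\delta_a\delta_b$.

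We reveal every $S_i$. The measurements then amount to $U_i+\epsilon_{ij}$, $j=0,\dots,r_i$. Likelihood ratios are taken with respect to the *reference law*, which has $\delta_1=\delta_2=0$.

### A.1.2 Proof of (3.1)

Let $X$ be standard normal, $h=q^{-1/2}$ and $\chi=\sqrt2\cos(U/h)$, so that $\chi^2-1=\cos(2U/h)$. A participant's likelihood ratio is the bracket in (A.1), with $\chi$ and $\chi^2-1$ replaced by their posterior means under the reference law.

The posterior of $U$ is normal with variance $1/(r+2)$. Both posterior means are therefore at most $\sqrt2\exp\{-q/(2(r+2))\}$ in absolute value. The two likelihood ratios are at least $1/2$, and they differ by at most $C\delta_b\exp\{-q/(2(r+2))\}$.

Bounding each participant's divergence by the chi-squared divergence and summing gives a total of at most $C\delta_b^2N(q)$. The choice $\delta_b=c\min\{q^{-b/2},N(q)^{-1/2}\}$ proves (3.1).

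### A.1.3 Proof of (3.2)

We compare two mixtures, as in Robins et al. (2009). Measurement error makes distant values of $U$ confusable, which destroys the independence between cells that such arguments use. We restore it by revealing a label that locates $U$ within an interval of length $h$.

**The priors.** Let $X$ be uniform on $Q$. Let $h=4/L$, where $L$ is an even integer chosen so that $h\asymp B^{-2/(2p+d+4)}$, and take $\delta_b=ch^b$. Divide the range of $u$ into $L$ intervals of length $h$, and regard the range of $z$ as a torus.

Choose a smooth $\varphi$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\varphi(y-n)^2=1$. Choose also smooth functions $\psi_o$, $o\in\{0,1\}^{d-1}$, with disjoint supports in $(0,1)$, such that $\int\psi_o=0$ and $\int\psi_o^2=1$.

A label $v$ consists of one of the intervals, $I_v=[u_v,u_v+h)$, and an index $v'\in(\mathbb Z/L\mathbb Z)^{d-1}$. Let $o(v)$ be the parity vector of $v'$. Define, periodically in $z$,

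$$\varphi_v(z)=\prod_i\varphi(z_i/h-v_i'),\qquad Q_v=I_v\times\{z:\ |z_i/h-v_i'|<1\text{ for all }i\},$$

$$\chi_v=\psi_{o(v)}\big((u-u_v)/h\big)\varphi_v(z),\qquad \tilde\chi_v=\chi_v^2-1_{I_v}(u)\,\varphi_v(z)^2.$$

The functions $\chi_v$ and $\tilde\chi_v$ are bounded, vanish outside $Q_v$, and integrate to zero in $u$ for every $z$. Distinct $\chi_v$ have disjoint supports. For independent uniform signs $\lambda_v$, put $\chi=\sum_v\lambda_v\chi_v$. Then $\chi^2-1=\sum_v\tilde\chi_v$.

**Revealing a label.** Generate a participant as follows. Draw $V$ uniformly from the $L^d$ labels, draw $X$ uniformly from $Q_V$, and draw $(K,S)$ with probabilities

$$\tfrac14\big[1+2^{d-1}\{\lambda_V(K\delta_1+S\delta_2)\chi_V+KS\,\delta_3\tilde\chi_V\}\big].$$

Almost every point lies in exactly $2^{d-1}$ boxes. Averaging over $V$ therefore gives a uniform $X$ and the law (A.1). We reveal $V$.

Let $\mathcal G$ consist of all the $V_i$, $Z_i$ and $U_i+\epsilon_{ij}$. Its law depends neither on the hypothesis nor on the signs. Under the reference law, put

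$$G_i=2^{d-1}E\{\chi_{V_i}(X_i)\mid\mathcal G\},\qquad \tilde G_i=2^{d-1}E\{\tilde\chi_{V_i}(X_i)\mid\mathcal G\}.$$

Given $(V_i,Z_i)$, the level $U_i$ is uniform on an interval of length $h$, and both functions have mean zero. The Gaussian channel bound shows that the mutual information between $U_i$ and its measurements is at most $\frac12\log\{1+h^2(r_i+1)/12\}$. Pinsker's inequality, applied to the posterior and the prior, gives

$$E(G_i^2+\tilde G_i^2\mid V_i)\le Ch^2(r_i+1).$$

Thus $T_v=\sum_i1\{V_i=v\}(G_i^2+\tilde G_i^2)$ is a sum of independent, bounded, nonnegative variables, and

$$ET_v\le\mu:=Ch^{d+2}B\asymp h^{d/2-p}.$$

**The divergence for one label.** Given $\mathcal G$, both mixtures factor over labels. Among the two terms $K_i\delta_1G_i$ and $S_i\delta_2G_i$, let $x_i$ be the one with amplitude $\delta_a$ and $y_i$ the one with amplitude $\delta_b$. Put $z_i=K_iS_i\delta_3\tilde G_i$. For the participants with label $v$, the likelihood ratios are

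$$L_1=E_\lambda\prod_i(1+\lambda x_i+\lambda y_i+z_i),\qquad L_0=E_\lambda\prod_i(1+\lambda x_i).$$

The sums $\Sigma_x=\sum x_i^2$, $\Sigma_y=\sum y_i^2$ and $\Sigma_z=\sum z_i^2$ are functions of $\mathcal G$. By the arithmetic–geometric mean inequality,

$$L_0\ge\prod_i(1-x_i^2)^{1/2}\ge\exp(-\Sigma_x).$$

Expand $L_1-L_0$ into monomials. They are orthogonal under the reference law, because $1,K,S,KS$ are orthonormal. Every monomial that survives contains either some $z_i$, or some $y_i$ together with another factor $x_{i'}$ or $y_{i'}$. The conditional chi-squared divergence is therefore at most

$$\exp(2\Sigma_x+\Sigma_y+\Sigma_z)\{\Sigma_z+\Sigma_y(\Sigma_x+\Sigma_y)\}\le C\delta_a^2\delta_b^2\,(T_v+T_v^2)\exp(C\delta_a^2T_v).$$

Expanding $T_v$ and $T_v^2$ and using independence shows that the expectation of the right side is at most

$$C\delta_a^2\delta_b^2(\mu+\mu^2)\exp(C\delta_a^2\mu).$$

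Here $\mu\ge1$ because $p>d/2$. Also, $\delta_a^2\mu\le Ch^{d/2-(b-a)}\le C$ because $b-a\le d/2$. Summing over the $L^d$ labels bounds the total divergence by

$$C\delta_a^2\delta_b^2\,h^{-d}h^{d-2p}.$$

This is at most $1/2$ when the constants in $\delta_a$ and $\delta_b$ are small. Hence $\mathcal R(\mathcal D)\ge ch^{2p}\ge cB^{-\nu^*}$. ∎

## A.2 Proof of Proposition 2

Let $H$ be either $k$ or $D-\gamma k$, and put $F=E(H\mid X)$. Then $F$ is $e$ or $g$, and we write $\alpha_H\ge a$ for its smoothness. For $x\in Q$, let $F_x$ be its Taylor polynomial at $x$ of degree $\lceil\alpha_H\rceil-1$. Note that $E(H^2\mid X,k)\le C(1+|X|^2)$.

At resolution $q=h^{-2}$, let

$$\zeta=1+h^{-1}\max|\text{block mean}-U|.$$

This variable is independent of $(X,k,D)$, and each of its moments is bounded. We have

$$|X-\hat x|\le Ch\zeta,\qquad |\phi_{\hat x}(X)|+|\phi^{[i]}_{\hat x}|\le C\zeta^m. \tag{A.2}$$

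If $\hat x$ is active and $X\notin Q$, then $h\zeta\ge c$. On that event, any bound of the form $C\zeta^C$ can be multiplied by a fixed power of $h$, at the price of increasing $C$.

### A.2.1 The local fits

Fix an active $x$, and write $E_x$ for expectation given $\hat x=x$. Given the replicate errors, the event $\hat x=x$ has probability at most $Mh^d$. Given any $X\in x+h[-\frac14,\frac14]^d$, it has probability at least $c$. It follows that

$$P(\hat x=x)\asymp h^d,\qquad E_x\zeta^{C}\le C',\qquad cI\preceq\Gamma:=E_x\{\phi_x(X)\phi_x(X)^\top\}\preceq CI.$$

Choose $c_0$ so that $P(\hat x=x)\ge2c_0h^d$. By the Chernoff bound, the probability that any fit is short of participants is at most $CB^{1+d/2}\exp(-cB^\varepsilon)\le Cq_J^{-p}$.

We may therefore analyze the version in which each training sample is extended until every fit can be completed. In that version, the samples at different $x$ are independent, and each is i.i.d. from the conditional law.

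Let $\theta^x$ be the coefficient vector of $F_x$ in the basis $\phi_x$, and let $\theta^*=\Gamma^{-1}E_x\{\phi_x(X)F(X)\}$. Taylor's theorem and the remark after (A.2) give

$$|F(X)-F_x(X)|\le Ch^{\alpha_H}\zeta^C\quad\text{on }\{\hat x=x\}. \tag{A.3}$$

Hence $|\theta^*-\theta^x|\le Ch^{\alpha_H}$.

Put $\Delta_t=\theta_t-\theta^*$ and $\eta_t=K_0/(t+t_0)$. The groups of blocks are conditionally independent, so (3.3) can be written

$$\Delta_t=(I-\eta_t\Gamma)\Delta_{t-1}+\eta_tM_t.$$

Here $M_t$ is a martingale difference with $E|M_t|^2\le C(1+E|\Delta_{t-1}|^2)$. If $t_0$ is large relative to $K_0$, then

$$|E\Delta_t|\le(1-c\eta_t)|E\Delta_{t-1}|,\qquad E|\Delta_t|^2\le(1-c\eta_t)E|\Delta_{t-1}|^2+C\eta_t^2.$$

Choose $K_0$ with $cK_0\ge\max(2,m/\varepsilon)$. Induction gives $E|\Delta_\ell|^2\le C/\ell$, and $|E\Delta_\ell|\le C\ell^{-cK_0}\le CB^{-m}\le Ch^m$. Therefore

$$|E\theta_\ell-\theta^x|\le Ch^{\alpha_H},\qquad E|\theta_\ell-E\theta_\ell|^2\le C/\ell. \tag{A.4}$$

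### A.2.2 The conditional mean

Let $\mathcal T$ denote all the training data. By (2.4), $E(\bar\xi_j\mid\mathcal T)$ is the same in tiers $j$ and $j+1$. The sum in (3.4) therefore telescopes in conditional expectation. At the top resolution $q_J$,

$$E\{\hat\Psi(H)\mid\mathcal T\}=E\{w_{\hat x}(X)\operatorname{Cov}(k,H\mid X)\}+\sum_{x\text{ active}}P(\hat x=x)\,I_x,$$

where

$$I_x=E_x\big[w_x(X)\{e(X)-\hat e_x(X)\}\{F(X)-\hat F_x(X)\}\big]$$

and the fits are held fixed in $E_x$.

Split each factor in braces into its mean over $\mathcal T$ and a centered part. Use the norm of $L^2(|w_x(X)|\,dP_x)$, where $P_x$ is the law given $\hat x=x$. By (A.3) and (A.4), the two means have norms $O(h^\beta)$ and $O(h^{\alpha_H})$. The two centered parts are independent, with expected squared norms $O(1/\ell)$. Thus

$$|EI_x|\le Ch^{\beta+\alpha_H},\qquad \operatorname{Var}I_x\le C(h^{2a}/\ell+1/\ell^2).$$

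The $I_x$ are independent, and $\sum_xP(\hat x=x)^2\le Ch^d$. We obtain

$$\big|E\hat\Psi(H)-E\{w_{\hat x}(X)\operatorname{Cov}(k,H\mid X)\}\big|\le Cq_J^{-(\beta+\alpha_H)/2}, \tag{A.5}$$

$$\operatorname{Var}E\{\hat\Psi(H)\mid\mathcal T\}\le C\big(q_J^{-a}/n_J+q_J^{d/2}/n_J^2\big). \tag{A.6}$$

### A.2.3 Cancellation between resolutions

Define a comparison score, using the blocks of resolution $q_j$ and Taylor polynomials at the true $X$:

$$\pi_j=w_X^{[1]}\big(k-e_X^{[2]}\big)\big(H-F_X^{[3]}\big).$$

Set $\pi_j=0$ if $X\notin(-1,1)^d$.

For fixed $(X,k,H)$, this is affine in each replicate, because its three factors use disjoint blocks. When all replicates equal $u$, its value is

$$w_X(u,Z)\{k-e_X(u,Z)\}\{H-F_X(u,Z)\},$$

which does not depend on $j$. A symmetric function that is affine in each argument is a linear combination of elementary symmetric polynomials, so it is determined by its values on the diagonal. Consequently the averages over orderings agree exactly:

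$$\bar\pi_j=\bar\pi_{j-1}\qquad(j\ge2). \tag{A.7}$$

Next we compare $\xi_j$ with $\pi_j$. Let $\mathcal E_1$ and $\mathcal E_2$ be the distances of the coefficient vectors of $\hat e_{\hat x}$ and $\hat F_{\hat x}$ from those of $e_{\hat x}$ and $F_{\hat x}$. Set both to zero if $\hat x$ is not active. We claim that

$$|\xi_j-\pi_j|\le C\zeta^C(1+|H|)\,(h^a+\mathcal E_1+\mathcal E_2+\mathcal E_1\mathcal E_2). \tag{A.8}$$

There are three cases.

- **$\hat x$ is active and $X\in Q$.** The coefficient of a monomial of degree $i$ in $F_{\hat x}-F_X$, in the basis $\phi_{\hat x}$, is $O(h^i|X-\hat x|^{\alpha_H-i})=O(h^a\zeta^C)$. The same bound holds for $e$ and $w$. Apply (A.2) and replace the three factors one at a time.
- **$\hat x$ is active and $X\notin Q$.** Here $\pi_j=0$ and $|\xi_j|\le C\zeta^C(1+|H|)(1+\mathcal E_1)(1+\mathcal E_2)$. Use $h\zeta\ge c$.
- **$\hat x$ is not active.** Here $\xi_j=0$ and $w_{\hat x}=0$, so $|w_X^{[1]}|\le Ch^a\zeta^C$. The other factors of $\pi_j$ contribute at most $C\zeta^C(1+|H|)$.

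Whenever either score is nonzero, $|X|\le C\zeta$. Given the participant, $\mathcal E_1$ and $\mathcal E_2$ are independent and are controlled by (A.4). So (A.8) gives

$$E(\xi_j-\pi_j)^2\le C(q_j^{-a}+1/\ell_j),\qquad \ell_j\asymp n_jq_j^{-d/2}.$$

Exchangeability, Jensen's inequality and (A.7) now yield

$$E(\bar\xi_j-\bar\xi_{j-1})^2\le C(q_{j-1}^{-a}+1/\ell_j+1/\ell_{j-1})\qquad(j\ge2). \tag{A.9}$$

For $j=1$, the left side is bounded by a constant. Since $q_{j-1}\le q_j$,

$$\frac{q_{j-1}^{d/2}}{n_jn_{j-1}}\le\frac{q_j^{d/2}}{n_j^2}+\frac{q_{j-1}^{d/2}}{n_{j-1}^2}.$$

The evaluation participants are independent given $\mathcal T$. Together with (A.6), this proves

$$\operatorname{Var}\hat\Psi(H)\le C\sum_j\big\{1/(n_jq_{j-1}^a)+q_j^{d/2}/n_j^2\big\}. \tag{A.10}$$

### A.2.4 The ratio

The map $H\mapsto\hat\Psi(H)$ is linear. Before truncation, therefore,

$$\hat\gamma-\gamma=\hat\Psi(D-\gamma k)/\hat\Psi(k).$$

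For $H=D-\gamma k$ we have $\operatorname{Cov}(k,H\mid X)=0$, so (A.5) bounds the squared mean of the numerator by $Cq_J^{-p}$.

For $H=k$, (A.5) and the bound $|w_{\hat x}(X)-w(X)|\le C(h\zeta)^{m+1}$ show that

$$E\hat\Psi(k)\to E[w(X)e(X)\{1-e(X)\}]\ge c,$$

uniformly over $\mathcal P$, as $q_J\to\infty$. We may assume that $q_J$ exceeds any given constant, since otherwise (3.5) is trivial. Chebyshev's inequality then gives

$$E(\hat\gamma-\gamma)^2\le CE\hat\Psi(D-\gamma k)^2+C\operatorname{Var}\hat\Psi(k).$$

Now (A.10) completes the proof. ∎

## A.3 Proof of the lower bounds in Theorems 1–3

**Theorem 1.** By (2.3), $\sum_i(r_i+2)\le2B$, and hence $N(q)\le2B/q$. Taking $q=1$ and $q=B^{1/(1+b)}$ in (3.1) gives the lower bounds $c/B$ and $cB^{-p/(1+b)}$.

If $b-a\le d/2$, then (3.2) applies. If $b-a>d/2$, then $p/(1+b)<\nu^*$. In either case every design has $\mathcal R(\mathcal D)\ge cB^{-\nu}\ge cB^{-\nu^*}$.

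Now let $a=1$. Since $\sum_{j\ge0}2^j\exp(-2^j/x)\le Cx$, we have $\sum_j2^jN(2^j)\le CB$. Some $q=2^j\le B^{1/(2p)}$ therefore satisfies $qN(q)\le CB/\log B$. At this $q$, (3.1) gives $cB^{-1}\log B$.

**A recursion for the tiers.** Let $x_1<\dots<x_J$ be the distinct values of $r_i+2$, and put $x_{J+1}=\infty$. Write $\mathcal R=\mathcal R(\mathcal D)$ and $\Lambda=\max(2,B\mathcal R)$.

At most $2B/x$ participants have $r_i+2\ge x$. In particular $N(1)\le2B/x_1$, and (3.1) with $q=1$ gives $x_1\le C\Lambda$.

Put $\tilde q_j=C_1x_j\log(\Lambda x_j)$. Then

$$N(\tilde q_j)\le B(\Lambda x_j)^{-C_1}+2B/x_{j+1}.$$

By (3.1), either $\mathcal R\ge c\tilde q_j^{-p}$ or $N(\tilde q_j)\ge cB\tilde q_j^{-a}/\Lambda$. We have $\tilde q_j\le C_1(\Lambda x_j)^2$ and $\Lambda x_j\ge4$. For a sufficiently large constant $C_1$, the term $B(\Lambda x_j)^{-C_1}$ is therefore at most half of $cB\tilde q_j^{-a}/\Lambda$.

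The second alternative thus forces $x_{j+1}\le C\Lambda\tilde q_j^a$, which is impossible for $j=J$. Hence there is $j^*\le J$ with

$$\mathcal R\ge c\tilde q_{j^*}^{-p},\qquad x_{j+1}\le C\Lambda\tilde q_j^a\quad(j<j^*). \tag{A.11}$$

**Theorem 2.** We have $\log(\Lambda x_j)\le C\log B$. Induction in (A.11) gives $\tilde q_{j^*}\le(C\Lambda\log B)^{A_J}$. Since $\mathcal R\ge c/B$, we also have $\Lambda\le CB\mathcal R$. Therefore

$$\mathcal R^{1+pA_J}\ge c(B\log B)^{-pA_J}.$$

A design with fewer tiers obeys a stronger bound. Combining this with $\mathcal R\ge cB^{-\nu^*}$ proves the lower bound.

**Theorem 3.** If $\mathcal R\le C'/B$, then $\Lambda$ is bounded. The numbers $y_j=\log\tilde q_j$ then satisfy $y_1\le C$ and

$$y_{j+1}\le ay_j+\log(C+y_j)+C\qquad(j<j^*),$$

with constants depending on $C'$. This first gives $y_j\le C(a+1)^j$, and hence $y_{j+1}\le ay_j+Cj$. Since $a>1$, it follows that $y_j\le Ca^j$.

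On the other hand, (A.11) requires $y_{j^*}\ge p^{-1}\log B-C$. Thus $a^J\ge c\log B$. ∎

## A.4 Proof of the upper bounds in Theorems 1–3 and of Corollary 1

Give tier $j$ the value $r=3(3m+1)q_j+1$, and let

$$n_j=\lfloor c\,\omega_jB/q_j\rfloor,\qquad \omega_j=j^{-2}+(J+1-j)^{-2}.$$

Since $\sum_j\omega_j\le4$, the constraint (2.3) holds for small $c$. Proposition 2 bounds the risk by a constant multiple of

$$q_J^{-p}+\sum_j\frac{q_j}{\omega_jBq_{j-1}^a}+\sum_j\frac{q_j^{2+d/2}}{\omega_j^2B^2}. \tag{A.12}$$

In each case below, $J\le C\log B$ and $q_J\asymp B^{\nu'/p}$ for some $\nu'\le\nu^*$. This has two consequences. First, $q_J^{2+d/2}/B^2\le CB^{-\nu'}$. Second,

$$n_jq_j^{-d/2}\ge c(\log B)^{-2}B^{1-(2+d)/(p+2+d/2)}.$$

The exponent is positive because $p>d/2$, so the size condition of Proposition 2 holds.

**Fixed $J$.** Take $q_j=\lceil B^{\nu_JA_j/(pA_J)}\rceil$. Since $A_j=1+aA_{j-1}$, with $A_0=0$,

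$$q_j/q_{j-1}^a\le2B^{\nu_J/(pA_J)}\le2B^{1-\nu_J}.$$

All terms of (A.12) are $O(B^{-\nu_J})$, which proves Theorem 2. It also proves Theorem 1 when $\nu^*<\min\{1,p/(1+b)\}$, since then $\nu_J=\nu$ for some finite $J$. Three cases of Theorem 1 remain.

**The case $a<1$ and $\nu=p/(1+b)$.** Take $q_j=2^j$, with $q_J\asymp B^{1/(1+b)}$. Since $1/\omega_j\le(J+1-j)^2$, each sum in (A.12) is bounded by a constant multiple of its last term. The first sum is $O(q_J^{1-a}/B)=O(B^{-\nu})$, and the second is also $O(B^{-\nu})$.

**The case $a>1$ and $p\ge2+d/2$.** Take

$$q_j=\big\lceil\min\{\exp(a^j+j),\ B^{1/p}\}\big\rceil,$$

and stop at the first index $J$ for which the minimum is $B^{1/p}$. Then $J\le\log\log B/\log a+C$, and

$$q_j/q_{j-1}^a\le C\exp\{-(a-1)j\},\qquad q_j\le C\exp\{-(J-j)\}B^{1/p}.$$

Use $1/\omega_j\le j^2$ in the first sum of (A.12), and $1/\omega_j\le(J+1-j)^2$ in the second. Both sums are $O(1/B)$. This also completes the proof of Theorem 3.

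**Corollary 1 and the case $a=1$.** Choose a constant $j_0$ with $2^{j_0}\ge3(3m+1)+1$. From the design of Corollary 1, use the tiers with $r=2^{j+j_0}$. Take $q_j=2^j$, and stop at $q_J\asymp B^{\nu/p}$. These tiers are present because $\nu/p<1$.

Now (A.12) holds with $\omega_j\asymp1/\log B$. Its first sum is at most

$$CB^{-1}\log^2B\,\max(1,q_J^{1-a})\le CB^{-\nu}\log^2B,$$

because $\nu\le\min\{1,p/(1+b)\}$. Its second sum is also $O(B^{-\nu}\log^2B)$. This proves Corollary 1 and the remaining case of Theorem 1. ∎

## A.5 Proof of Corollary 2

Use the design for $a>1$ in Appendix A.4, replacing $B^{1/p}$ by $B^{1/p'}$, where $2+d/2<p'<p$. The size condition still holds. By (A.5) and (A.6),

$$E\{\hat\Psi(D-\gamma k)\mid\mathcal T\}=o_P(B^{-1/2}).$$

By (A.9), the tiers $j>j_1$ contribute at most

$$C\sum_{j>j_1}j^2\exp\{-(a-1)j\}+o(1) \tag{A.13}$$

to the expectation of $B\operatorname{Var}(\hat\Psi\mid\mathcal T)$. This holds for both choices of $H$.

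For fixed $j$, the resolution $q_j$ is eventually constant and $B/n_j$ converges to a positive limit. The finitely many fits at that resolution converge in mean square to their limits $\theta^*$. The centered mean of tier $j$ is therefore, up to $o_P(B^{-1/2})$, a mean of i.i.d. variables with some finite variance $v_j$.

Apply the central limit theorem to the tiers $j\le j_1$, and then let $j_1\to\infty$ using (A.13). This gives the stated limit, with

$$v=\frac{\sum_jv_j\lim_B(B/n_j)}{\big(E[w(X)e(X)\{1-e(X)\}]\big)^2}.$$

Let $\hat v_j$ be the sample variance of the differenced scores in tier $j$, computed with $H=D-\hat\gamma k$. The same truncation argument, together with linearity in $H$, shows that

$$\hat v=B\sum_j(\hat v_j/n_j)\big/\hat\Psi(k)^2$$

is consistent for $v$.

It remains to show that $v>0$. The limiting differenced score in tier $j$ is affine in the participant's own error $D-S$, which is independent of the other variables and has positive variance. Its coefficient is $\bar c_j-\bar c_{j-1}$, where $c_j=w_{\hat x}^{[1]}(k-e_{\hat x}^{*[2]})$, $c_0=0$ and $e_x^*$ is the limiting fit.

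If every $v_j$ were zero, all these coefficients would vanish almost surely. By telescoping,

$$E[c_j\{k-e(X)\}]=E[w_{\hat x}(X)e(X)\{1-e(X)\}]$$

would then be zero for every $j$. But the right side has a positive limit as $j\to\infty$. Hence $v>0$. ∎
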